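# Sharp minimax bounds for semi-supervised regression on tightly folded manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression of a $\beta$-Hölder function on an unknown $d$-dimensional manifold of smoothness $\alpha\ge\beta$, whose folds may come within a small distance $s$ of each other. Only $n$ of the $N$ sample points are labeled. For manifolds without boundary and $d\ge2$, we prove that the minimax mean squared error is of order
$$n^{-\frac{2\beta}{2\beta+d}}+\exp\big(-\Theta(Ns^{d/\alpha})\big)$$
at all sample sizes, with constants independent of $s$ and of the ambient dimension. If corners are allowed, the exponent becomes $Ns^d$. For closed space curves, the exponential term acquires a factor $N/n$. In the first setting, order $s^{-d/\alpha}\log n$ points are thus necessary and sufficient to match the rate for a known manifold, whereas geodesic kNN regression needs at least order $s^{-d}$. Our estimator uses shortest paths in a graph whose edges are certified by polynomial patches.

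## 1 Introduction

Unlabeled data are often plentiful when labels are scarce, and many regression methods use them to learn the geometry of the predictors. When the predictors lie on a manifold, two questions arise: (i) can such a method do as well as one that knows the manifold, whatever the smoothness of the regression function? and (ii) how many unlabeled points does this take?

On a fixed manifold, supervised methods already adapt to the intrinsic dimension $d$ as the number of labels grows (Bickel and Li, 2007; Kpotufe, 2011). Unlabeled points help when there are too few labels to resolve the geometry (Singh et al., 2008; Niyogi, 2013). Goldberg et al. (2009) conjectured that, with enough of them, Hölder functions can be learned at the finite-sample minimax rate of $\mathbb R^d$.

Moscovich, Jaffe and Nadler (2017) proved this for Lipschitz functions. With $n$ labels among $N$ points, their geodesic kNN regressor has mean squared error at most $cn^{-2/(2+d)}+c'e^{-c''N}$. The radius of their graph must be below the branch separation $s$, the smallest gap between folds. Hence $c'$ is at least of order $s^{-d}$ and $c''$ is at most of order $s^d$, so the guarantee requires $N\gtrsim s^{-d}\log(n/s)$.

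Qiu et al. (2024) treated Hölder exponents $\beta\le1$ and metric-valued responses, under the same restriction on the radius. Laplacian methods reach higher smoothness (Sanz-Alonso and Yang, 2020; Green et al., 2023), and Rosa and Rousseau (2024) cover every $\beta$ up to logarithmic factors. These Laplacian results concern a fixed manifold and large $n$.

The closest geometric idea comes from clustering. Arias-Castro, Chen and Lerman (2011) showed that local linear fits separate distinct $C^2$ surfaces at distance $\gg(\log N/N)^{2/d}$, far below the spacing of the sample. Their Section 4.4 discusses polynomial fits for smoother surfaces. We borrow this idea. Here, however, the manifold is connected and the goal is the regression risk. For $d\ge2$, that risk can be optimal at sample sizes where some parts of the manifold are not resolved at all.

In this paper we determine the minimax risk as a function of $n$, $N$ and $s$, up to multiplicative constants and the constant in the exponent. We obtain the conjectured rate for every $\beta\le\alpha$, without logarithmic factors. For $d\ge2$ we remove the prefactor $s^{-d}$. In the absence of a boundary we improve the exponent from $Ns^d$ to $Ns^{d/\alpha}$, so bounded curvature alone gives $Ns^{d/2}$.

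Section 2 defines the estimator. Section 3 presents the upper and lower bounds, and Section 4 discusses computation. Auxiliary lemmas and the lower bound constructions are in the supplementary material.

## 2 Semi-supervised learning with certified geodesic distances

We observe $X_1,\dots,X_N\in\mathbb R^D$ and responses $Y_1,\dots,Y_n$, where $1\le n\le N$, and wish to predict at a point $x$. The method has a scale $h>0$ and constants $\alpha,\beta,A,L,\delta,J$, specified in Section 3.1. Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$.

A *patch* is a polynomial map $P:\mathbb R^d\to\mathbb R^D$ of degree less than $\alpha$ with $\operatorname{diam}P(\mathbb B)\le6h$. It is *supported* if there are $u_1,\dots,u_J\in\mathbb B$, pairwise at least $\delta$ apart, such that each $P(u_j)$ is within $Ah^\alpha$ of a sample point.

1. Form a graph $G$ on $x,X_1,\dots,X_N$. Join two vertices if both are within $Ah^\alpha$ of $P(\mathbb B)$ for some supported patch $P$. The weight of an edge is its Euclidean length.
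2. Compute the shortest-path distances $d_G(x,X_i)$.
3. Among real weights $w_i$ on the labeled points reachable from $x$, with $\sum_iw_i=1$, minimize
$$\mathcal E(w)=\sum_iw_i^2+\Big(\sum_i|w_i|\,d_G(x,X_i)^\beta\Big)^2+\sum_{1\le j<\beta}\Big\|\sum_iw_i(X_i-x)^{\otimes j}\Big\|^2,$$
where tensors carry the Euclidean norm. Let $\hat f(x)$ be $\sum_iw_iY_i$, truncated to $[-L,L]$.

Denote the minimum by $\mathcal E^*$. If no labeled point is reachable, set $\hat f(x)=0$ and $\mathcal E^*=\infty$.

Polynomial patches were used for manifold estimation by Aamari and Levrard (2019). Adding the query to the graph follows Qiu et al. (2024). Choosing weights to minimize an error bound goes back to Sacks and Ylvisaker (1978); see also Anava and Levy (2016).

## 3 Statistical analysis on a folded manifold

Let the $X_i$ be i.i.d. from a measure $\mu$ on a compact connected manifold $\mathcal M\subset\mathbb R^D$. Let $Y_i=f(X_i)+\eta_i$, with independent $\mathcal N(0,\sigma^2)$ noise. Our benchmark is $n^{-2\beta/(2\beta+d)}$, the minimax rate for $\beta$-Hölder functions on a known $d$-dimensional domain.

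### 3.1 Notation and prerequisites

Write $d_{\mathcal M}$ for the geodesic distance and $B_z(r)=\{y\in\mathcal M:d_{\mathcal M}(y,z)<r\}$. Fix $d\ge1$, $\alpha>1$, $0<\beta\le\alpha$, $r_0\in(0,1]$, $\kappa,A\ge1$ and $Q,L,\sigma>0$. Positive constants $c,C$, with or without subscripts, depend only on these parameters. Those without subscripts may change from line to line. We assume the following for every $z\in\mathcal M$.

**(A1)** There is a map $\Phi_z:[0,1]^d\to\mathcal M$ whose image contains $B_z(r_0)$, with $\kappa^{-1}|u-v|\le|\Phi_z(u)-\Phi_z(v)|\le\kappa|u-v|$.

**(A2)** There are a $d$-dimensional subspace $T_z$, with orthogonal projection $\pi_z$, and a 1-Lipschitz map $\varphi_z$ into $T_z^\perp$ with $\varphi_z(0)=0$, such that
$$B_z(r_0)\subset U_z:=\{z+u+\varphi_z(u):u\in T_z,\ |u|\le r_0\}.$$
Moreover, $|\varphi_z(u)-q_z(u)|\le A|u|^\alpha$ for $|u|\le r_0$, for some polynomial map $q_z$ of degree less than $\alpha$.

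**(A3)** $\mu(B_z(r))\ge Qr^d$ for $r\le r_0$.

**(A4)** There is a polynomial $p_z$ on $T_z$ of degree less than $\beta$, bounded by $L$ on the unit ball, with $|f(y)-p_z(\pi_z(y-z))|\le L\,d_{\mathcal M}(y,z)^\beta$ for $y\in B_z(r_0)$.

In particular $|f|\le L$. Every compact smooth manifold, possibly with boundary and corners, satisfies (A1) and (A2) with suitable constants. Near the boundary, $U_z$ is part of a smooth extension. Taylor's theorem gives (A4) for $\beta$-Hölder functions. The setting of Moscovich et al. (2017) is therefore included, with $\beta=1$.

We call $\mathcal M$ *closed* if $U_z\subset\mathcal M$ for all $z$. This is the case of manifolds without boundary, for which a curvature bound gives (A1) and (A2) with $\alpha=2$.

The assumptions do not keep different folds apart. Following Bernstein et al. (2000), we measure the gap by the *branch separation*
$$s_0=\inf\{|y-z|:y,z\in\mathcal M,\ d_{\mathcal M}(y,z)\ge r_0\}.$$
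Mapping a segment by $\Phi_z$ shows that
$$d_{\mathcal M}(y,y')\le\kappa^2|y-y'|\qquad\text{for }y,y'\in B_z(r_0).\tag{1}$$

Finally, set $\theta=(8\kappa^2\sqrt d)^{-d}$ and $K=Q^{-1}(2/r_0)^d\ge1$. By Lemma A.1, we may fix $\delta\in(0,1/2]$ such that
$$\sup_{\mathbb B}|g|\le C\max_S|g|\tag{2}$$
for every vector-valued polynomial $g$ of degree at most $\alpha^2$ and every $\delta$-separated $S\subset\mathbb B$ with $|S|\ge\theta\delta^{-d}/K$. We take $J=\lceil\theta\delta^{-d}\rceil$.

### 3.2 Main result

**Theorem 1.** *Assume (A1)–(A4) and $s_0\ge s$, where $0<s\le1$. Let*
$$\rho=\begin{cases}s^{1/\alpha}&\text{if }\mathcal M\text{ is closed},\\ s&\text{otherwise},\end{cases}\qquad W=\begin{cases}1&\text{if }d\ge2,\\ N/n&\text{if }d=1.\end{cases}$$
*There is $c_0\in(0,1)$ such that for all $h\le c_0\rho$, all $1\le n\le N$ and all $x\in\mathcal M$,*
$$\mathbb E\big[(\hat f(x)-f(x))^2\big]\le Cn^{-\frac{2\beta}{2\beta+d}}+CWe^{-cNh^d}.$$
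*In particular, for $h=c_0\rho$ the second term is $CWe^{-cN\rho^d}$.*

*Proof.* By (A4) and the equivalence of norms on polynomials in $d$ variables, there are tensors $a_j$ with $\|a_j\|\le C$ such that
$$\Big|f(y)-f(x)-\sum_{1\le j<\beta}\langle a_j,(y-x)^{\otimes j}\rangle\Big|\le C\,d_{\mathcal M}(x,y)^\beta$$
for $y\in B_x(r_0)$. This also holds for all other $y\in\mathcal M$, since the left side is at most $C(1+|y-x|)^\beta$ and $d_{\mathcal M}(x,y)\ge\max(r_0,|y-x|)$.

Lemma 1 below gives $d_{\mathcal M}\le\kappa^2d_G$ for every sample. Conditionally on the $X_i$, the squared bias of $\sum_iw_iY_i$ is therefore at most $C\mathcal E(w)$. Its variance is $\sigma^2\sum_iw_i^2$. Truncation cannot increase the error, and bounds it by $2L$. Hence
$$\mathbb E\big[(\hat f(x)-f(x))^2\,\big|\,X_1,\dots,X_N\big]\le C\min(1,\mathcal E^*).\tag{3}$$
By Lemma 3, for every $H\in(0,r_0]$ the risk is at most
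$$C\Big(H^{2\beta}+\frac1{nH^d}+\varepsilon(H)\Big),\qquad \varepsilon(H):=\begin{cases}e^{-c_1Nh^d},&d\ge2,\\(1+H/h)e^{-c_1Nh},&d=1.\end{cases}\tag{4}$$
For $d\ge2$, take $H=r_0n^{-1/(2\beta+d)}$.

For $d=1$ we may assume $Nh\ge1$, as the claim is otherwise trivial. Take $H=\min\{r_0n^{-1/(2\beta+1)},\,e^{c_1Nh/2}/n\}$. Then $1/(nH)\le Cn^{-2\beta/(2\beta+1)}+e^{-c_1Nh/2}$. Since $H/h\le NH$, we also have $\varepsilon(H)\le2(N/n)e^{-c_1Nh/2}$. ∎

**Remark 1.** For $d\ge2$, one need not know $s$ or whether $\mathcal M$ is closed. Try $h=(j/N)^{1/d}$ for $j=1,\dots,N$, and stop when $\mathcal E^*$ first satisfies the bound of Lemma 3 with $H=r_0n^{-1/(2\beta+d)}$. Output 0 if it never does.

To analyze this rule, apply Lemma 3 at the largest grid value not exceeding $c_0\rho$. If there is none, the desired bound is trivial. Outside an event of probability $Cn^{-2\beta/(2\beta+d)}+Ce^{-cN\rho^d}$, the search stops at some $h\le c_0\rho$. It does not use the responses, so (3) applies. The risk is thus at most $Cn^{-2\beta/(2\beta+d)}+Ce^{-cN\rho^d}$.

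We now prove the lemmas. We take $c_0$ small enough that $Ah^\alpha\le h$ and $8h\le r_0$. The first lemma shows that $G$ has no shortcuts, however poor the sample.

**Lemma 1.** *If $c_0$ is small enough and $h\le c_0\rho$, then $d_{\mathcal M}\le\kappa^2d_G$ for all pairs of vertices.*

*Proof.* Consider an edge $yy'$ certified by a patch $P$. Let $Z_j$ be a sample point within $Ah^\alpha$ of $P(u_j)$. Choose a maximal subset of the $Z_j$ with pairwise geodesic distances at least $r_0$. The balls of radius $r_0/2$ around its points are disjoint, so by (A3) it has at most $K$ elements. One of them, $z$, therefore satisfies $Z_j\in B_z(r_0)$ for at least $J/K$ indices $j$. Let $S$ be the set of corresponding $u_j$.

The points $y,y',Z_j$ and the set $P(\mathbb B)$ lie within $8h$ of $z$. For $|\xi-z|\le8h$ define
$$\Delta(\xi)=(I-\pi_z)(\xi-z)-\varphi_z(\pi_z(\xi-z)).$$
This map is 2-Lipschitz and vanishes on $U_z$. By (A2), the polynomial
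$$g(u)=(I-\pi_z)(P(u)-z)-q_z(\pi_z(P(u)-z))$$
satisfies $|g-\Delta\circ P|\le A(8h)^\alpha$ on $\mathbb B$. Its degree is at most $\alpha^2$. For $u_j\in S$ we have $\Delta(Z_j)=0$, so $|g(u_j)|\le Ch^\alpha$. By (2), $|g|\le Ch^\alpha$ on all of $\mathbb B$. It follows that $|\Delta(y)|\le Ch^\alpha$.

We claim that $y\in B_z(r_0)$. If $\rho=s$, this follows from $|y-z|\le8h<s_0$. If $\mathcal M$ is closed, let $\xi=y-\Delta(y)\in U_z\subset\mathcal M$. Then $|y-\xi|\le Ch^\alpha<s_0$, so $d_{\mathcal M}(y,\xi)<r_0$, and (1) gives $d_{\mathcal M}(y,\xi)\le Ch^\alpha$. Lifting a segment of $T_z$ to $U_z$ gives $d_{\mathcal M}(\xi,z)\le8\sqrt2h$. For small $c_0$, the sum of these two bounds is less than $r_0$.

Likewise $y'\in B_z(r_0)$. Apply (1) and sum along a path. ∎

The next lemma shows that short paths are likely to exist. For $d\ge2$ they can detour around holes in the sample, which is what removes the prefactor.

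**Lemma 2.** *Fix $H\le r_0$ and $y\in B_x(H)$, and add $y$ to the vertices of $G$. For suitable $c_1,C_1$,*
$$\Pr[d_G(x,y)>C_1H]\le C\varepsilon(H).$$

*Proof.* To each $z\in\mathcal M$, associate $B_z(h/2)$ and the $J$ balls given by Lemma A.2 with $r=h$. Call $z$ *good* if each of these $J+1$ balls contains a sample point, and *bad* otherwise. Each ball lies in $B_z(h)$ and has mass at least $Q(\delta h)^d$. Thus
$$\Pr[z\text{ is bad}]\le(J+1)e^{-NQ(\delta h)^d}.\tag{5}$$

If $z$ is good, any two vertices in $B_z(h)$ are joined. To see this, identify $T_z$ with $\mathbb R^d$ and put $P(u)=z+hu+q_z(hu)$. This is a patch, since $|P(u)-z|\le3h$ on $\mathbb B$. Every $\xi\in B_z(h)$ is within $Ah^\alpha$ of $P(\pi_z(\xi-z)/h)$. The sample points in the $J$ balls give $\delta$-separated parameters, so $P$ is supported.

If $d_{\mathcal M}(x,y)<h$, it thus suffices that $x$ be good. Otherwise write $x=\Phi_x(p)$, $y=\Phi_x(p')$ and $\lambda=|p-p'|$. Then $h/\kappa\le\lambda\le\kappa H$. Put $k=\lceil4\kappa\lambda/h\rceil\le5\kappa\lambda/h$.

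Suppose $d\ge2$. Some coordinate axis makes an angle between $\pi/4$ and $3\pi/4$ with $p'-p$. Take a vector $e$ of length $\lambda/\sqrt d\le1$ along this axis, with its sign chosen so that $(p+p'+e)/2\in[0,1]^d$. By convexity we may define
$$z_{ij}=\Phi_x\Big(p+\frac ik(p'-p)+\frac jke\Big),\qquad0\le j\le\min(i,k-i).$$
These points satisfy $|z_{ij}-z_{i'j'}|\ge ch\,|(i,j)-(i',j')|$. Hence each point of $\mathcal M$ lies in at most $C$ of the balls $B_{z_{ij}}(h)$.

Call the site $(i,j)$ bad if $z_{ij}$ is defined and bad. If all sites of a set $S$ are bad, we can choose one empty ball for each. There are $(J+1)^{|S|}$ choices, and the union of the chosen balls has mass at least $c_1|S|h^d$. Therefore
$$\Pr[\text{all sites of }S\text{ are bad}]\le\big((J+1)e^{-c_1Nh^d}\big)^{|S|}.$$
By Lemma A.3, with probability at least $1-C\varepsilon(H)$ there is a 1-Lipschitz function $F:\{0,\dots,k\}\to\mathbb Z_{\ge0}$ with $F(0)=F(k)=0$ whose graph avoids bad sites. Necessarily $F(i)\le\min(i,k-i)$. So the points $z_i=z_{i,F(i)}$ are defined and good, and
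$$z_0=x,\qquad z_k=y,\qquad d_{\mathcal M}(z_i,z_{i+1})\le2\kappa\lambda/k\le h/2.$$
For $d=1$, take $z_i=\Phi_x(p+i(p'-p)/k)$ instead. By (5) and a union bound, all of these are good with probability at least $1-C\varepsilon(H)$.

In either case, pick sample points $Z_i\in B_{z_i}(h/2)$. Consecutive points of $x,Z_0,\dots,Z_k,y$ lie in a common ball $B_{z_i}(h)$, so they are equal or joined. This path has length at most $2h(k+2)\le C_1H$. ∎

**Lemma 3.** *For $0<H\le r_0$, with probability at least $1-C/(nH^d)-C\varepsilon(H)$,*
$$\mathcal E^*\le C_2\Big(H^{2\beta}+\frac1{nH^d}\Big).$$

*Proof.* Let $B_1,\dots,B_J$ be the balls of Lemma A.2 with $z=x$ and $r=H$. Put $\nu_j=n\mu(B_j)\ge cnH^d$ and
$$I_j=\{i\le n:X_i\in B_j,\ d_G(x,X_i)\le C_1H\}.$$
By Chebyshev's inequality, $B_j$ contains fewer than $\nu_j/2$ labeled points with probability at most $4/\nu_j$.

Condition on $X_i$ and apply Lemma 2 to the other $N-1$ points. Adding a sample point removes no edges, and replacing $N-1$ by $N$ changes $\varepsilon(H)$ by a bounded factor. So the expected number of labeled points in $B_j$ with index outside $I_j$ is at most $C\nu_j\varepsilon(H)$. By Markov's inequality, this number exceeds $\nu_j/4$ with probability at most $C\varepsilon(H)$. With the stated probability, therefore,
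$$t:=\min_j|I_j|\ge cnH^d.$$

On this event, form $t$ disjoint groups, each containing one index from every $I_j$. Write $v_i=\pi_x(X_i-x)$. Within a group, the points $v_i/H\in\mathbb B$ are $\delta$-separated. By (2), $|g(0)|\le C\max_i|g(v_i)|$ for all polynomials $g$ of degree less than $\beta$. We now use the norming-set argument of Jetter et al. (1999): by the Hahn–Banach theorem, the functional $g\mapsto g(0)$ is a linear combination of the evaluations $g(v_i)$, with coefficients of $\ell_1$ norm at most $C$. Averaging over the groups gives weights with
$$\sum_i|w_i|\le C,\qquad\sum_iw_i^2\le C/t,\qquad\sum_iw_ig(v_i)=g(0)\quad(\deg g<\beta).\tag{6}$$
In particular $\sum_iw_i=1$, and the first two terms of $\mathcal E(w)$ obey the required bound.

For the last term, let $\Gamma(v)=v+q_x(v)$. By (A2), $|X_i-x-\Gamma(v_i)|\le AH^\alpha$. Also $\Gamma(0)=0$, and the coefficient vectors of $\Gamma$ have norm at most $C$, because $\Gamma$ is bounded on $\{|v|\le r_0\}$. Let $g_j$ be $\Gamma^{\otimes j}$ with its terms of degree at least $\beta$ removed. Since $H\le1$ and $\beta\le\alpha$,
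$$\|(X_i-x)^{\otimes j}-g_j(v_i)\|\le CH^\beta.$$
As $g_j(0)=0$, (6) gives $\|\sum_iw_i(X_i-x)^{\otimes j}\|\le CH^\beta$. ∎

### 3.3 Matching lower bounds

Define the minimax risk
$$R(s)=\inf_{\hat f}\ \sup_{\mathcal M,\mu,f}\ \sup_{x\in\mathcal M}\mathbb E\big[(\hat f(x)-f(x))^2\big],$$
where the triples range over those in $\mathbb R^D$ satisfying (A1)–(A4) and $s_0\ge s$. Let $R^\circ(s)$ be the same quantity restricted to closed manifolds.

**Theorem 2.** *Let $D\ge d+1$. Suppose that $r_0,Q$ are small enough and $\kappa,A$ large enough in terms of $d$ and $\alpha$. For all $0<s\le c$ and $1\le n\le N$:*

*(a) $R^\circ(s)\ge cn^{-\frac{2\beta}{2\beta+d}}+ce^{-CNs^{d/\alpha}}$.*

*(b) If $d=1$ and $D\ge3$, then also $R^\circ(s)\ge c\min\{1,(N/n)e^{-CNs^{1/\alpha}}\}$.*

*(c) $R(s)\ge cn^{-\frac{2\beta}{2\beta+d}}+ce^{-CNs^d}$.*

*(d) Suppose an estimator fits values at the sample points and predicts at $x$ by copying the value at the Euclidean nearest one. If $N\le cs^{-d}$, its worst-case risk over closed manifolds is at least $c$.*

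*Parts (a), (b) and (d) also hold for the risk averaged over $x\sim\mu$.*

The proof is in Section B of the supplementary material.

**Remark 2.** The two theorems match in the following three settings. The middle column is understood to be truncated at 1. The last column gives, for $n$ above a constant, the order of $N$ that is necessary and sufficient for the known-manifold rate.

| Manifolds | Term added to $n^{-2\beta/(2\beta+d)}$ | Required $N$ |
|---|---|---|
| closed, $d\ge2$ | $e^{-\Theta(Ns^{d/\alpha})}$ | $s^{-d/\alpha}\log n$ |
| corners allowed, $d\ge2$ | $e^{-\Theta(Ns^d)}$ | $s^{-d}\log n$ |
| closed, $d=1$, $D\ge3$ | $(N/n)e^{-\Theta(Ns^{1/\alpha})}$ | $s^{-1/\alpha}\log(n/s)$ |

For plane curves and for curves with endpoints, we do not determine whether the factor $N/n$ is needed.

**Remark 3.** Part (d) applies to the geodesic kNN regressor of Moscovich et al. (2017), for every graph and every $k$. On closed manifolds with $d\ge2$, it has constant worst-case risk throughout the range $Cs^{-d/\alpha}\log n\le N\le cs^{-d}$, where Theorem 1 already gives the optimal rate.

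## 4 Computation of the estimator

An edge certificate involves at most $J+2$ vertices. Orthogonal projection onto their affine span fixes them and does not increase distances, so we may assume the patch lies in that span. The existence of a certificate is then a semialgebraic condition of fixed size. By the Tarski–Seidenberg theorem, it can be tested in $O(D)$ real arithmetic operations. Exhaustive search builds $G$ in $O(DN^{J+2})$ operations.

Step 2 is one run of Dijkstra's algorithm. Step 3 can be written as a convex quadratic program in $O(n)$ variables. No tensors need to be formed, since
$$\Big\|\sum_iw_i(X_i-x)^{\otimes j}\Big\|^2=\sum_{i,l}w_iw_l\langle X_i-x,X_l-x\rangle^j.$$
The constant $J$ supplied by our proof is large, and we make no claim of practical efficiency.

# Supplementary Material

## A Auxiliary lemmas

The first lemma is a discrete Remez inequality; see Yomdin (2011) for quantitative versions.

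**Lemma A.1.** *Given $d$, a degree bound $\ell$ and $\theta'>0$, there are $\delta\in(0,1/2]$ and $C'$ with the following property. If $S\subset\mathbb B$ is $\delta$-separated and $|S|\ge\theta'\delta^{-d}$, then $\sup_{\mathbb B}|g|\le C'\max_S|g|$ for every polynomial $g$ of degree at most $\ell$ with values in a Euclidean space.*

*Proof.* Taking inner products with unit vectors reduces the claim to scalar $g$. Normalize so that $\sup_{2\mathbb B}|g|=1$. Such polynomials form a compact set and have a common Lipschitz constant $\Lambda$ on $2\mathbb B$.

Put $V=\theta'2^{-d}\operatorname{vol}(\mathbb B)$. There is $t>0$ such that $\operatorname{vol}\{u\in2\mathbb B:|g(u)|\le t\}<V$ for all of these polynomials. Otherwise a limit of them would be a nonzero polynomial vanishing on a set of positive volume.

The open balls of radius $\delta/2$ around the points of $S$ are disjoint and have total volume at least $V$. One of them contains a point where $|g|>t$. If $\delta\le t/\Lambda$, then $|g|\ge t/2$ at its center. ∎

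**Lemma A.2.** *For $z\in\mathcal M$ and $0<r\le r_0$, the ball $B_z(r)$ contains $J$ geodesic balls of radius $\delta r$ such that $|\pi_z(y-y')|\ge\delta r$ whenever $y,y'$ lie in different balls.*

*Proof.* Take a subcube of $[0,1]^d$ of side $r/(2\kappa\sqrt d)$ containing $\Phi_z^{-1}(z)$. Its image is within geodesic distance $r/2$ of $z$. The subcube contains a grid of spacing $4\kappa\delta r$ with at least $\lceil\theta\delta^{-d}\rceil=J$ points, whose images are $4\delta r$-separated. Center the balls at these images. Points in different balls are at least $2\delta r$ apart and lie on the 1-Lipschitz graph $U_z$. Their projections are therefore at least $\sqrt2\delta r$ apart. ∎

The last lemma is the Lipschitz percolation argument of Dirr et al. (2010), in the form we need.

**Lemma A.3.** *A random finite set of sites of $\mathbb Z\times\mathbb Z_{\ge0}$ is declared bad. Suppose that $\Pr[\text{all sites of }S\text{ are bad}]\le\epsilon^{|S|}$ for every finite $S$, and fix $k\ge1$. With probability at least $1-36\epsilon$, there is a 1-Lipschitz $F:\mathbb Z\to\mathbb Z_{\ge0}$ with $F(0)=F(k)=0$ such that no site $(i,F(i))$ is bad.*

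*Proof.* We may assume $\epsilon\le1/18$. Consider walks in $\mathbb Z\times\mathbb Z_{\ge-1}$ that start in row $-1$. Each step either goes up by $(0,1)$ onto a bad site, or goes down by $(\pm1,-1)$. Let $F(i)-1$ be the highest row that such walks reach in column $i$. By maximality, $(i,F(i))$ is not bad. The downward steps give $F(i\pm1)\ge F(i)-1$, so $F$ is 1-Lipschitz.

If $F(i)>0$, some self-avoiding walk ends in column $i$ at nonnegative height. It has $l\ge1$ upward steps, onto distinct bad sites, and fewer than $l$ downward steps. It is determined by its sequence of steps, for which there are at most $9^l$ choices. Thus $\Pr[F(i)>0]\le\sum_{l\ge1}(9\epsilon)^l\le18\epsilon$. Apply this to $i=0$ and $i=k$. ∎

## B Proof of the lower bounds

### B.1 A flattened sphere

Write points of the unit sphere $\mathbb S^d$ as $p=(u,t)\in\mathbb R^d\times\mathbb R$. Here $C^\alpha$ denotes the maps with $\ell=\lceil\alpha\rceil-1$ derivatives, the last of which is $(\alpha-\ell)$-Hölder.

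**Lemma B.1.** *Let $\Psi:\mathbb S^d\to\mathbb R^D$ satisfy $\|\Psi\|_{C^\alpha}\le C_*$ and*
$$|\Psi(p)-\Psi(p')|<s\ \Longrightarrow\ |p-p'|\le C_*|\Psi(p)-\Psi(p')|,\tag{B.1}$$
*where $C_*$ depends only on $d$ and $\alpha$. Let $\mathcal M=\Psi(\mathbb S^d)$, let $\mu$ be the image of the uniform measure, and let $f=g\circ\Psi^{-1}$ with $\|g\|_{C^\beta}\le c$. Under the conditions of Theorem 2, (A1)–(A4) hold, $\mathcal M$ is closed and $s_0\ge s$.*

*Proof.* By (B.1), $\Psi$ is injective and the singular values of its differential are at least $1/C_*$. So $\Psi$ is uniformly bi-Lipschitz for the geodesic distances, which gives (A3). Also, $|y-z|<s$ implies $d_{\mathcal M}(y,z)\le Cs<r_0$, so $s_0\ge s$.

Let $T_z$ be the tangent space. The differential of $\Psi$ is uniformly Hölder continuous, so the inverse function theorem applies to $\pi_z(\Psi-z)$ on a cap of fixed radius around $\Psi^{-1}(z)$. The inverse is defined on a disc of fixed radius and has bounded $C^\alpha$ norm. Hence a neighborhood of $z$ in $\mathcal M$ is the graph over this disc of a map $\varphi_z$ with bounded $C^\alpha$ norm, $\varphi_z(0)=0$ and $D\varphi_z(0)=0$. After shrinking the disc by a fixed factor, $\varphi_z$ is 1-Lipschitz.

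For small $r_0$, a path from $z$ of length less than $r_0$ stays in this graph, above $\{|u|<r_0\}$. The graph over an inscribed cube gives (A1). Taylor's theorem gives (A2) and, since $\beta\le\alpha$, also (A4). ∎

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ equal to 1 for $|u|\le1/2$ and to 0 for $|u|\ge3/4$. Define
$$\Psi_0(u,t)=(u,v(u,t)),\qquad v(u,t)=(1-\chi(u))\,t+\chi(u)\,s\operatorname{sign}(t).$$
The image contains two flat discs at heights $\pm s$. The $C^\alpha$ norm of $\Psi_0$ is bounded uniformly in $s$. For $s\le1/16$,
$$|\Psi_0(p)-\Psi_0(p')|<2s\ \Longrightarrow\ |p-p'|\le C|\Psi_0(p)-\Psi_0(p')|.\tag{B.2}$$
Indeed, if $|u|,|u'|\ge3/4$, then $\Psi_0$ fixes both points. Otherwise $|u|,|u'|\le7/8$. In that region $|v|\ge s$ and $v$ has the sign of $t$. So $t$ and $t'$ have the same sign, whence $|t-t'|\le C|u-u'|$.

A *cell* of side $b$ is a cube of the grid $b\mathbb Z^d$ contained in $\{|u|\le1/4\}$. Denote the cell centers by $o_j$. Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that is supported in $(-1/2,1/2)^d$ and equals 1 on $[-1/4,1/4]^d$. Below, $a>0$ is a small constant.

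We use the following symmetry argument twice. Given a family $\Psi_\omega$ as in Lemma B.1, take $g(u,t)=at$. Draw $\omega$ and $p_i=(u_i,t_i)$, $0\le i\le N$, independently and uniformly. Put $X_i=\Psi_\omega(p_i)$, and let $X_0$ be the query. Suppose that an event $E\subset\{|u_0|\le1/4\}$ has a measure-preserving involution that fixes $X_0,\dots,X_N$ and $t_1,\dots,t_n$, and negates $t_0$. The involution preserves the observations and negates $f(X_0)=at_0$. Since $\frac12[(\hat f-y)^2+(\hat f+y)^2]\ge y^2$, every estimator satisfies
$$\mathbb E\big[(\hat f(X_0)-f(X_0))^2\big]\ge c\Pr[E].\tag{B.3}$$

### B.2 Proof of Theorem 2

**Part (a).** For the first term, use $\Psi_0$, cells of side $H=cn^{-1/(2\beta+d)}$, and
$$g_\omega(u,t)=aH^\beta\sum_j\omega_j\psi\big((u-o_j)/H\big),\qquad\omega_j\in\{0,1\}.$$
There are at least $cH^{-d}$ cells. Changing one $\omega_j$ changes $f$ by a function of squared $L^2(\mu)$ norm of order $H^{2\beta+d}$. The two laws of the data then have Kullback–Leibler divergence at most $CnH^{2\beta+d}\le C$. Under such a divergence bound, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that every estimator of $\omega$ errs, for some $\omega$, on an expected fraction at least $e^{-C}/4$ of the coordinates. The bumps have disjoint supports, so the averaged risk is at least $cH^{2\beta}$.

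For the second term, use cells of side $b=s^{1/\alpha}$ and
$$\Psi_\omega(u,t)=\Big(u,\ v(u,t)+s\sum_j\omega_j\psi\big((u-o_j)/b\big)\Big),\qquad\omega_j\in\{-1,1\}.$$
The perturbation has $l$-th derivatives of order $b^{\alpha-l}$. It is therefore bounded in $C^\alpha$, and it is $\frac12$-Lipschitz for small $s$. Hence
$$|\Psi_0(p)-\Psi_0(p')|\le2|\Psi_\omega(p)-\Psi_\omega(p')|,\tag{B.4}$$
and (B.1) follows from (B.2).

Let $E$ be the event that, for some $j$:

- $u_0\in o_j+[-b/4,b/4]^d$;
- cell $j$ contains none of $u_1,\dots,u_N$;
- $\operatorname{sign}(t_0)=-\omega_j$.

On $E$ we have $X_0=(u_0,0)$, and negating both $\omega_j$ and $t_0$ is an involution of the required kind. Since $\Pr[E]\ge c(1-Cb^d)^N\ge ce^{-2CNb^d}$, (B.3) completes the proof.

**Part (b).** Keep $b=s^{1/\alpha}$ and identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$. Let $\zeta$ be smooth, equal to 0 on $(-\infty,-1/4]$ and to 1 on $[1/4,\infty)$. We twist the two strands by a half turn in each selected cell:
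$$\Psi_\omega(u,t)=\big(u,e^{\mathrm i\gamma(u)}v(u,t)\big),\qquad\gamma(u)=\pi\sum_j\omega_j\zeta\big((u-o_j)/b\big),\quad\omega_j\in\{0,1\}.$$
The angle varies only on $|u|\le1/4$, where $|v|=s$, so the $C^\alpha$ norm is bounded as before. If $|u-u'|<s$ and $\gamma(u)\ne\gamma(u')$, then $|v(p')|=s$ and
$$|v(p')|\,|\gamma(u)-\gamma(u')|\le Cb^{\alpha-1}|u-u'|\le|u-u'|/2.$$
So (B.4) holds whenever $|u-u'|<s$, and (B.1) follows.

If $1/(nb)<48e^{Nb}$, then $N/n=Nb/(nb)\le48e^{2Nb}$, and the claim follows from (a) with a larger $C$. Assume therefore that $1/(nb)\ge48e^{Nb}$.

Call a cell empty if it contains none of $u_1,\dots,u_N$. Let $E$ be the event that $|u_0|\le1/8$ and that each of the two intervals of length $1/(8n)$ with endpoint $u_0$ contains an empty cell and none of $u_1,\dots,u_n$.

Condition on $u_0\in[-1/8,1/8]$. The density of $u_i$ is at most $1/2$ on $[-1/4,1/4]$, so the two intervals contain a labeled point with probability at most $1/8$. Each interval contains at least $1/(8nb)-2$ cells, and each cell is empty with probability at least $(1-b/2)^N\ge e^{-Nb}$. The number of empty cells in an interval thus has mean at least 4. Its variance is at most its mean, since the indicators are pairwise negatively correlated. By Chebyshev's inequality, it is zero with probability at most $1/4$. Hence $\Pr[E\mid u_0]\ge3/8$, and $\Pr[E]\ge c$.

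On $E$, take the empty cell nearest to $u_0$ in each interval. These cells depend only on the $u_i$. Flip their two bits $\omega_j$, and negate $t_i$ for every $u_i$ between them, including $u_0$. Between the two cells, both $e^{\mathrm i\gamma}$ and $v$ change sign. Beyond them, $\gamma$ changes by a multiple of $2\pi$. So no $X_i$ moves and no label changes, and (B.3) gives risk at least $c$.

**Part (c).** The first term follows from (a). For the second, let $\Omega\subset\mathbb R^d$ be a cube whose main diagonal runs from $0$ to $(2\pi,0,\dots,0)$. Roll it up by
$$\Xi(\xi)=(\cos\xi_1,\sin\xi_1,\xi_2,\dots,\xi_d),$$
which sends both ends of the diagonal to one point $x$. Cut off one tip or the other:
$$\Omega_0=\Omega\cap\{\xi_1\le2\pi-2s\},\qquad\Omega_1=\Omega\cap\{\xi_1\ge2s\}.$$
On $\mathcal M_i=\Xi(\Omega_i)$, take the uniform measure and $f_i(\Xi(\xi))=a\xi_1$.

The map $\Xi$ is an isometry from the convex set $\Omega_i$ to $\mathcal M_i$ with its geodesic distance. For $r\le1$, a closed ball of radius $r$ centered in $\Omega_i$ meets $\Omega_i$ in a convex set containing a ball of radius $cr$. This gives (A3). For $r=1$, that set is uniformly bi-Lipschitz to a cube and $\Xi$ is bi-Lipschitz on it, which gives (A1). Conditions (A2) and (A4) hold with $U_z$ a piece of the cylinder.

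Next we check the separation. Within $\Omega_i$ we have $|\xi_1-\xi_1'|\le2\pi-2s$. Since $2\sin s\ge s$, the inequality $|\Xi(\xi)-\Xi(\xi')|<s$ forces $|\xi_1-\xi_1'|<2s$, and then $|\xi-\xi'|<3s<r_0$. Thus $s_0\ge s$.

The sets $\Omega_0$ and $\Omega_1$ have equal volumes, and each tip has volume at most $Cs^d$. The two laws of the data therefore coincide on an event of probability at least $(1-Cs^d)^N$. Since $f_0(x)=0$ and $f_1(x)=2\pi a$, one of the two risks is at least $\pi^2a^2e^{-2CNs^d}$.

**Part (d).** Use $\Psi_0$ and $g(u,t)=at$. Put $r=c_2N^{-1/d}$ with $c_2\le1/8$ small. If $N\le cs^{-d}$, then $r\ge2s$. Fix $|u|\le1/4$. With probability at least $cNr^d(1-CNr^d)\ge c$, one sample point has $|u_i-u|\le r$ and all others have $|u_i-u|>2r$. That point is within $\sqrt2r$ of both $(u,s)$ and $(u,-s)$, so it is the nearest sample point to both. The two predictions are then equal, while the values of $f$ differ by at least $a$. Averaging over $u$ and the two discs proves the claim. ∎

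## References

Aamari, E. and Levrard, C. (2019). Nonasymptotic rates for manifold, tangent space and curvature estimation. *Annals of Statistics*, 47.

Anava, O. and Levy, K. (2016). $k^*$-nearest neighbors: from global to local. *NIPS*.

Arias-Castro, E., Chen, G., and Lerman, G. (2011). Spectral clustering based on local linear approximations. *Electronic Journal of Statistics*, 5:1537–1587.

Bernstein, M., de Silva, V., Langford, J., and Tenenbaum, J. (2000). Graph approximations to geodesics on embedded manifolds. Technical report, Stanford University.

Bickel, P. and Li, B. (2007). Local polynomial regression on unknown manifolds. *IMS Lecture Notes–Monograph Series*, 54:177–186.

Dirr, N., Dondl, P., Grimmett, G., Holroyd, A., and Scheutzow, M. (2010). Lipschitz percolation. *Electronic Communications in Probability*, 15.

Goldberg, A., Zhu, X., Singh, A., Xu, Z., and Nowak, R. (2009). Multi-manifold semi-supervised learning. *AISTATS*.

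Green, A., Balakrishnan, S., and Tibshirani, R. (2023). Minimax optimal regression over Sobolev spaces via Laplacian eigenmaps on neighbourhood graphs. *Information and Inference*, 12.

Jetter, K., Stöckler, J., and Ward, J. (1999). Error estimates for scattered data interpolation on spheres. *Mathematics of Computation*, 68.

Kpotufe, S. (2011). k-NN regression adapts to local intrinsic dimension. *NIPS*.

Moscovich, A., Jaffe, A., and Nadler, B. (2017). Minimax-optimal semi-supervised regression on unknown manifolds. *AISTATS*, PMLR 54:933–942.

Niyogi, P. (2013). Manifold regularization and semi-supervised learning: some theoretical analyses. *JMLR*, 14.

Qiu, R., Yu, Z., and Lin, Z. (2024). Semi-supervised Fréchet regression. arXiv:2404.10444.

Rosa, P. and Rousseau, J. (2024). Nonparametric regression on random geometric graphs sampled from submanifolds. arXiv:2405.20909.

Sacks, J. and Ylvisaker, D. (1978). Linear estimation for approximately linear models. *Annals of Statistics*, 6.

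Sanz-Alonso, D. and Yang, R. (2020). Unlabeled data help in graph-based semi-supervised learning: a Bayesian nonparametrics perspective. arXiv:2008.11809.

Singh, A., Nowak, R., and Zhu, X. (2008). Unlabeled data: now it helps, now it doesn't. *NIPS*.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

Yomdin, Y. (2011). Remez-type inequality for discrete sets. *Israel Journal of Mathematics*, 186.
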